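# Verifying a Solution Suffices to Find It: The Information Complexity of Convex Classes of Equations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Traub and Woźniakowski showed that the linear information used by a stationary iteration must be able to verify the solution. We prove a global converse. On a convex class of problems, information that verifies the solution stably can also find it, without a starting point or any monotonicity or contraction hypothesis.

Consider a convex class of continuous systems of $N$ equations on $[-1,1]^N$ in which residual and error are proportional to within a factor $\kappa$. We show that $O(N^2\log(\kappa/\varepsilon))$ function values suffice for error $\varepsilon$. This is sharp in the worst case over such classes when $N\ge 11$, $\varepsilon\le 1/20$ and $\kappa$ exceeds a fixed power of $N$. The upper bound covers contractions in every norm. It also turns any locally convergent iteration with Lipschitz, nondegenerate linear information, for a Lipschitz problem on a convex class, into a global algorithm with polynomial information cost.

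Our algorithms are deterministic and nonstationary. We count evaluations only.

# CHAPTER I. THE UPPER BOUND

## 1. INTRODUCTION

Traub and Woźniakowski [78] asked which problems can be solved by iteration, and found an obstruction. A stationary iteration stays at the solution once it is there, so the information read at that point must certify the solution. The least number of linear functionals that can do this is the *index* of the problem, and functionals attaining it form the *basic information*. For a system $f(x)=0$ in $N$ unknowns, the index is $N$ and the basic information is $f(x)$.

Their positive results are local, and require either information of order greater than one or a contraction hypothesis. They set aside nonstationary algorithms and the cost of finding a starting point. Later work showed that global solution can be very hard. Wasilkowski [80] ruled out globally convergent stationary iterations with linear information for analytic functions with simple zeros. Hirsch, Papadimitriou and Vavasis [89] proved a lower bound exponential in $N$ for Lipschitz fixed point problems.

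We show that the exponential cost disappears for convex classes with unique, stable solutions. We address four questions.

1. Can information that verifies a solution also find it? See Section 3.
2. How much can be gained from other linear information? See Section 3.
3. Does a locally convergent iteration imply a fast global algorithm? See Section 5.
4. How hard is the hardest convex class of well-conditioned systems? See Sections 4 and 8.

The results are arranged as follows.

**Sections 2 and 3.** We define an *equation of cardinality $n$* and the *convex covering number* $M(\varepsilon)$. On a convex class, $\lceil 2(n+1)\ln M(\varepsilon)\rceil$ residuals give error at most $2\varepsilon$ (Theorem 3.1). Hence $O(n\ell)$ residuals can replace $\ell$ threshold questions about arbitrary linear functionals, with a fourfold increase in error (Corollary 3.1).

**Section 4.** A convex class of continuous systems on $[-1,1]^N$ with condition at most $\kappa$ can be solved with $\lceil 2N(N+1)\ln(1+8\kappa/\varepsilon)\rceil$ function values (Theorem 4.1).

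**Section 5.** Suppose a problem with solutions in $\mathbb R^d$ has a locally convergent iteration using $n$ functionals per step. Under Lipschitz and nondegeneracy bounds $\Lambda$, it can be solved globally on a convex class in $O(n(n+d)\log(\Lambda/\varepsilon))$ steps (Theorem 5.1). The radius and speed of local convergence do not enter.

**Sections 6 to 8.** For $N\ge 11$ and $\kappa\ge N^C$ we construct a convex class of condition at most $\kappa$ that requires $c_0N^2\ln(\kappa/\varepsilon)$ function values for every $\varepsilon\le 1/20$ (Theorem 8.1). Here $c_0$ and $C$ are absolute constants.

The closest earlier results treat particular convex classes through their geometry. Euclidean contractions were studied by Sikorski, Tsay and Woźniakowski [93] and by Huang, Khachiyan and Sikorski [99]; there the number of evaluations is linear in $N$. Chen, Li and Yannakakis [24] obtained a polynomial bound for contractions in the maximum norm. Haslebacher, Lill, Schnider and Weber [25] obtained a bound quadratic in $N$ for all $\ell_p$ norms and asked about arbitrary norms. Corollary 4.1 answers that question. For fixed $p$, the recent work of Daskalakis, Farina and Zhang [26] and of arXiv:2612.20066 also controls arithmetic cost, which we do not.

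Our Lemma 3.1 descends from the centerpoint theorem of Rado [46]. Its use of a fixed point theorem to obtain the fraction $1/(n+1)$ follows Greenberg [79] and Haslebacher et al. [25]. The difference is that we apply Brouwer's theorem to mixtures of problem elements, so the space of solutions needs no geometry. Measuring progress by pairs of hypotheses is an idea from active learning; see Dasgupta [05]. Section 6 uses the resisting oracle of Nemirovski and Yudin [83], with local smoothing as in Guzmán and Nemirovski [15].

## 2. EQUATIONS AND CONVEX COVERS

Let $F$ be a nonempty subset of a real linear space, and let the solution operator $S$ map $F$ into a normed space $Y$. An algorithm knows $F$ and $S$, makes adaptively chosen evaluations, and returns an approximation to $S(f)$. Error and cost are taken in the worst case over $f\in F$.

The following definition is suggested by Conjecture 10.1 of Traub and Woźniakowski [78].

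**Definition 2.1.** An *equation of cardinality $n$* for $S$ consists of a compact metric space $X$, a map $g:X\to Y$ and a *residual* $R:F\times X\to\mathbb R^n$ with these properties:

(i) $R(f,x)$ is affine in $f$ and continuous in $x$.

(ii) For each $f\in F$, the map $R(f,\cdot)$ has exactly one zero $\zeta(f)$.

(iii) For each $\varepsilon>0$ there is $\eta>0$ such that, for all $f$ and $x$, the inequality $|R(f,x)|<\eta$ implies $\|g(x)-S(f)\|\le\varepsilon$. ∎

Thus $S=g\circ\zeta$. Condition (iii) is qualitative: the size of $\eta$ will not affect the bound in Theorem 3.1.

**Lemma 2.1.** Let $F$ be convex and $f_1,\dots,f_q\in F$. Let $\lambda_1,\dots,\lambda_q$ be a continuous partition of unity on $X$. Then some $x\in X$ satisfies

$$\sum_i\lambda_i(x)R(f_i,x)=0. \tag{2.1}$$

**Proof.** For $\theta$ in the standard simplex put $x(\theta)=\zeta(\sum_i\theta_if_i)$. The graph of this map is the closed set on which $\sum_i\theta_iR(f_i,x)=0$. Since $X$ is compact, the map is continuous. By Brouwer's theorem, $\theta\mapsto(\lambda_i(x(\theta)))_i$ has a fixed point $\theta^*$. Take $x=x(\theta^*)$. ∎

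**Definition 2.2.** The *convex covering number* $M(\varepsilon)$ is the least number of convex sets $C\subset F$ with $\operatorname{diam}S(C)\le\varepsilon$ that cover $F$. We call these sets *cells*. ∎

We shall use the standard volume bound. A subset of a ball of radius $\Lambda$ in a $d$-dimensional normed space contains an $r$-net with at most $(1+2\Lambda/r)^d$ points.

## 3. HOW MANY RESIDUALS ARE NEEDED?

Let $F$ be convex, and fix an equation of cardinality $n$ and a finite cover by nonempty cells. Call a pair of cells $C,C'$ *separated* if $S(C)$ and $S(C')$ are at positive distance. Choose $\varepsilon'>0$ smaller than half of each such distance, and let $\eta$ correspond to $\varepsilon'$ in (iii).

A cell $C$ *accepts* $(x,v)$ if $|R(\tilde f,x)-v|<\eta$ for some $\tilde f\in C$. A pair accepts $(x,v)$ if both its cells do. We need two observations.

- For fixed $x$, the vectors $v$ accepted by a pair form a convex set.
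- No separated pair accepts $(x,0)$. Otherwise both $S(C)$ and $S(C')$ would come within $\varepsilon'$ of $g(x)$.

**Lemma 3.1.** Let $\mathcal A$ be a nonempty set of separated pairs. There is $x\in X$ such that, for every $f\in F$, at most $\frac n{n+1}|\mathcal A|$ of these pairs accept $(x,R(f,x))$.

**Proof.** Let $U_f$ be the set of $x$ at which more than $\frac n{n+1}|\mathcal A|$ pairs accept $(x,R(f,x))$. It is open by (i).

If the lemma fails, the sets $U_f$ cover $X$. Choose a finite subcover $U_{f_1},\dots,U_{f_q}$ and a subordinate partition of unity. Let $x$ satisfy (2.1). By Carathéodory's theorem, $0$ is a convex combination of at most $n+1$ vectors $R(f_i,x)$ with $x\in U_{f_i}$.

Each of these vectors is rejected by fewer than $|\mathcal A|/(n+1)$ pairs, so some pair accepts all of them. That pair accepts $(x,0)$, which is impossible. ∎

**Theorem 3.1.** Let $F$ be convex, let $S$ have an equation of cardinality $n$, and let $M(\varepsilon)<\infty$. Then

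$$\lceil 2(n+1)\ln M(\varepsilon)\rceil \tag{3.1}$$

evaluations of $R(f,\cdot)$ suffice to approximate $S(f)$ with error at most $2\varepsilon$.

**Proof.** Take a cover by $M=M(\varepsilon)$ cells, and start with the set $\mathcal A$ of all separated pairs. While $\mathcal A$ is nonempty, evaluate $R(f,x)$ at the point given by Lemma 3.1 and delete the pairs that reject the answer. After $j$ steps fewer than $M^2e^{-j/(n+1)}$ pairs remain. The process therefore stops within (3.1) steps.

A cell containing $f$ has accepted every answer. Choose any cell $C$ that has accepted every answer, and return a point of $S(C)$. The two cells are not separated, so the error is at most $2\varepsilon$. ∎

**Corollary 3.1.** Let $F$ be convex and let $S$ have an equation of cardinality $n$. Suppose some algorithm attains error $\varepsilon$ with $\ell$ adaptive questions "is $L(f)\le a$?", where the linear functionals $L$ and thresholds $a$ are arbitrary. Then $\lceil 2(n+1)\ell\ln2\rceil$ residuals suffice for error $4\varepsilon$.

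**Proof.** The elements giving a fixed sequence of answers form a convex set on which $S$ has diameter at most $2\varepsilon$. Hence $M(2\varepsilon)\le2^\ell$. ∎

Theorem 6.3 of Traub and Woźniakowski [78] gives conditions under which the basic information must be computed. Corollary 3.1 complements it: residuals can stand in for any linear information read to finite precision.

## 4. NONLINEAR SYSTEMS

Let $X$ be a compact subset of the unit ball of a $d$-dimensional normed space, and fix any norm on $\mathbb R^n$.

**Definition 4.1.** A class $F$ of continuous maps $f:X\to\mathbb R^n$ has *condition at most $\kappa$* if there are $\mu_0>0$ and points $S(f)\in X$ such that

$$\mu_0\|x-S(f)\|\le|f(x)|\le\kappa\mu_0\|x-S(f)\|\qquad(f\in F,\ x\in X). \tag{4.1}$$ ∎

**Theorem 4.1.** If $F$ is convex and has condition at most $\kappa$, then its zeros can be approximated to within $\varepsilon$ using

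$$\lceil 2(n+1)d\ln(1+8\kappa/\varepsilon)\rceil$$

values of $f$.

**Proof.** Definition 2.1 holds with $R(f,x)=f(x)$ and $g(x)=x$. For $y$ in an $\varepsilon/(4\kappa)$-net of $X$, put

$$C_y=\{f\in F:|f(y)|\le\mu_0\varepsilon/4\}.$$

These sets are convex. By (4.1) they cover $F$, and $\operatorname{diam}S(C_y)\le\varepsilon/2$. So $M(\varepsilon/2)\le(1+8\kappa/\varepsilon)^d$, and Theorem 3.1 applies. ∎

**Corollary 4.1.** Let $X$ be a compact convex subset of the unit ball of any given norm on $\mathbb R^N$. The fixed point of a $(1-\gamma)$-contraction $G:X\to X$ can be approximated to within $\varepsilon$ using $\lceil 2N(N+1)\ln(1+16/(\gamma\varepsilon))\rceil$ values of $G$.

**Proof.** The maps $x-G(x)$ form a convex class satisfying (4.1) with $\mu_0=\gamma$ and $\kappa=2/\gamma$. ∎

**Example 4.1.** Let $\mathcal J$ be any compact convex set of invertible $N\times N$ matrices, and put $\mu_0=1/\max_{\mathcal J}\|A^{-1}\|$. Consider the $C^1$ maps on $\mathbb R^N$ with $f'(x)\in\mathcal J$ everywhere and $\|f(0)\|\le\mu_0$.

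Each has a zero by Hadamard's global inverse theorem. Also $f(x)-f(x')=A(x-x')$ for some $A\in\mathcal J$. So the zero lies in the unit ball, and Theorem 4.1 applies with $\kappa=\max_{\mathcal J}\|A\|/\mu_0$. ∎

**Example 4.2.** Convexity cannot be dropped. On $[-1,1]^N$ the functions $f_a(x)=\min\{2,\kappa\|x-a\|_\infty\}$ form a class of condition at most $\kappa$. The answer $2$ excludes a set of points $a$ of volume at most $(4/\kappa)^N$. Error $1/2$ therefore requires at least $(\kappa/4)^N$ evaluations. ∎

## 5. WHEN DOES A LOCAL ITERATION GIVE A GLOBAL ALGORITHM?

Let $D$ be an open convex subset of a real normed space $E$, and let $S:D\to\mathbb R^d$ be continuous. Let $\Omega$ be an open set containing the closure of $S(D)$. From now on $|\cdot|$ is the maximum norm.

We consider multipoint linear information. Let $L=(L_1,\dots,L_n)$, where $L_j(f;x,v)$ is linear in $f\in E$ and $(x,v)\in\Omega\times\mathbb R^n$. The functional $L_j$ depends on $v$ only through $v_1,\dots,v_{j-1}$. The information $\mathfrak N(f,x)$ is the unique solution $v$ of $v=L(f;x,v)$. It is *one-point* if $L$ does not depend on $v$. Put

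$$\zeta(f)=\bigl(S(f),\mathfrak N(f,S(f))\bigr).$$

**Definition 5.1.** The information is *regular* if $L(f;\cdot)$ is continuous for each $f\in E$, and $L(\cdot\,;z)$ maps onto $\mathbb R^n$ for each $z\in\zeta(D)$.

It is *verifying* if, for $f,\tilde f\in D$ and $\alpha=S(f)$, the equality $\mathfrak N(\tilde f,\alpha)=\mathfrak N(f,\alpha)$ implies $S(\tilde f)=\alpha$.

An *iteration* is a rule $x\mapsto\varphi(x,\mathfrak N(f,x))$ that, for every $f\in D$, fixes $S(f)$ and converges to it from all points of some neighborhood. No continuity of $\varphi$ is required. ∎

The next lemma adapts the proof of Theorem 5.1 of Traub and Woźniakowski [78] to multipoint information.

**Lemma 5.1.** Regular information that admits an iteration is verifying.

**Proof.** Suppose $f$ and $f+h$ share the information $v$ at $\alpha=S(f)$, but $S(f+h)\ne\alpha$. Then $L(h;\alpha,v)=0$, so the whole segment between them shares this information. Replace $f$ by the last point of the segment whose solution is $\alpha$. Now $S(f+ch)\ne\alpha$ for all small $c>0$.

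Put $L_x=L(\cdot\,;x,\mathfrak N(f,x))$, and let $B$ be a linear right inverse of $L_\alpha$. Choose a closed ball $J$ about $\alpha$ on which $L_xB$ is invertible and from which the iteration for $f$ converges. The function

$$h(x)=h-B(L_xB)^{-1}L_xh$$

is continuous on $J$, with $h(\alpha)=h$ and $L_xh(x)=0$. Hence $\mathfrak N(f+ch(x),x)=\mathfrak N(f,x)$.

For small $c>0$, the map $x\mapsto S(f+ch(x))$ sends $J$ into itself. It has a fixed point $x_0$, and $x_0\ne\alpha$. The iteration for $f+ch(x_0)$ fixes $x_0$. So does the iteration for $f$, which reads the same information there. This contradicts convergence from $J$. ∎

**Theorem 5.1.** Let $\mathfrak N$ be regular, and suppose it admits an iteration or is merely verifying. Let $F\subset D$ be convex and put $Z=\zeta(F)$. Suppose that for some $\Lambda\ge2$:

(a) If $f\in F$ and $\|h\|\le1/\Lambda$, then $f+h\in D$ and $|S(f+h)-S(f)|\le\Lambda\|h\|$.

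(b) For $f\in F$ and $z,z'\in Z$, we have $|z|\le\Lambda$ and $|L(f;z)-L(f;z')|\le\Lambda|z-z'|$.

(c) For $z\in Z$, the map $L(\cdot\,;z)$ has a right inverse of norm at most $\Lambda$.

Then, for $0<\varepsilon\le1$, the operator $S$ can be approximated to within $\varepsilon$ on all of $F$ using

$$\lceil 2(n+1)(n+d)\ln(1+16\Lambda^4/\varepsilon)\rceil$$

evaluations of $L(f;\cdot)$.

**Proof.** By Lemma 5.1 the information is verifying. Let $X$ be the closure of $Z$. For $z=(x,v)$ put $R(f,z)=L(f;z)-v$ and $g(z)=x$. We claim that

$$|R(f,z)|<\Lambda^{-2}\quad\Longrightarrow\quad|x-S(f)|\le\Lambda^2|R(f,z)|. \tag{5.1}$$

By continuity we may assume $z=\zeta(\tilde f)$ with $\tilde f\in F$. By (c) there is $h$ with $L(h;z)=-R(f,z)$ and $\|h\|\le\Lambda|R(f,z)|$. Then $\mathfrak N(f+h,x)=v=\mathfrak N(\tilde f,x)$, so $S(f+h)=x$. Now (a) gives (5.1).

By (5.1), a zero of $R(f,\cdot)$ has $x=S(f)$, and then $v=\mathfrak N(f,x)$. All of Definition 2.1 follows.

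For $y$ in an $\varepsilon/(8\Lambda^3)$-net of $Z$, take the cell

$$\{f\in F:|R(f,y)|\le\varepsilon/(4\Lambda^2)\}.$$

These cells cover $F$ because $R(f,\cdot)$ is $2\Lambda$-Lipschitz on $Z$. By (5.1), $S$ has diameter at most $\varepsilon/2$ on each. Apply the volume bound and Theorem 3.1. ∎

For one-point information, each step is exactly one evaluation of $\mathfrak N(f,x)$. For multipoint information the algorithm uses the same family of functionals but chooses the parameters $v$ itself.

**Remark 5.1.** The basic information of Traub and Woźniakowski is verifying. Its kernel at $\alpha$ consists of directions along which $S$ is locally constant wherever $S=\alpha$. On a segment in such a direction, the set where $S=\alpha$ is both open and closed. So whenever the basic information is regular and (a)–(c) hold, Theorem 5.1 applies with $n=\operatorname{index}(S)$. ∎

# CHAPTER II. THE LOWER BOUND

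We first construct a search problem in which each bit of the answer costs on the order of $N$ evaluations. We then place a copy at every node of a tree embedded in dimension $O(N)$. The main difficulty is to make every *mixture* of the resulting systems have a unique, well-conditioned zero.

Fix integers $k,b\ge1$ and put $m=k2^b$. A number is *moderate* if it is at most $m^C$ for an absolute constant $C$. A map is moderate if its Lipschitz constant is. We write $A\lesssim B$ if $A$ is at most a moderate multiple of $B$.

## 6. A SEARCH PROBLEM FOR CONTRACTIONS

Given $\mu>0$, let $\mathcal P$ be the convex class of maps $\mathbb R^{2k}\to[0,1]^{2k}$ with Euclidean Lipschitz constant at most $1-\mu$.

**Lemma 6.1.** There are $\mu\in(0,1)$ with $1/\mu$ moderate, points $z_1,\dots,z_m\in[0,1]^{2k}$ at mutual distance at least $2\cdot3^{-b}$, and an adversary with the following properties. It answers up to $kb$ adaptive requests for values $P(w)$, and maintains a decreasing nonempty set of *live* labels $c$.

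(i) For each live $c$, some $P\in\mathcal P$ with $P(z_c)=z_c$ agrees with all answers.

(ii) After a request at $z_c$, the label $c$ is not live.

(iii) While fewer than $kb$ requests have been made, two labels of the form $c$ and $c+m/2$ are live.

**Proof.** *Points and cuts.* Write $w=(a_j,a_j')_{j\le k}$ and put

$$Q=\Bigl\{w:0\le a_j'\le a_j,\ \sum_ja_j=1\Bigr\}.$$

Define intervals indexed by binary words: $I_\emptyset=[0,1]$, and $I_{s0},I_{s1}$ are the left and right closed thirds of $I_s$.

A label is a pair $(j,s)$ with $|s|=b$. Its point has $a_j=1$, $a_j'=\min I_s$, and all other coordinates zero. Number the labels so that changing the last letter of $s$ changes the number by $m/2$.

The *cuts* are the following convex 1-Lipschitz functions on $Q$:

$$\ell_{j,s}(w)=3^{-|s|}\operatorname{dist}(a_j',a_jI_s)\quad(1\le|s|\le b),\qquad \ell_{j,*}(w)=\tfrac12\,9^{-b}a_j.$$

Each $j$ has a state $s_j$, initially the empty word. If $|s_j|<b$, the cuts $\ell_{j,s_j0}$ and $\ell_{j,s_j1}$ are *available*. If $|s_j|=b$, the cut $\ell_{j,*}$ is available. In state $*$ none is. Using a cut replaces the state by that cut's second index.

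A label $(j,s)$ is live if $s_j$ is a prefix of $s$. Every used cut vanishes at the points of all live labels. After at most $kb$ uses, some state is not $*$. After fewer than $kb$ uses, some state has length less than $b$. This gives nonemptiness and (iii).

*The adversary.* At each $w\in Q$, any cut that might be used later is bounded by a cut available now. To see this, suppose $l=|s_j|<b$ and $a_j>0$; the other cases are immediate. Let $\Delta$ be the larger of the distances from $a_j'/a_j$ to $I_{s_j0}$ and $I_{s_j1}$. Then $\Delta\ge3^{-l}/6$. The larger available cut for $j$ therefore has value

$$3^{-l-1}a_j\Delta\ge\ell_{j,*}(w).$$

A deeper interval is at distance at most $\Delta+3^{-l-1}\le3\Delta$, and its weight is at most $3^{-l-2}$. So its cut is no larger.

Let $x_i$ be the Euclidean projection onto $Q$ of the $i$th requested point. The adversary uses an available cut $\ell_i$ that is largest at $x_i$. Since some $a_j\ge1/k$, we obtain

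$$\ell_{i'}(x_i)\le\ell_i(x_i)\quad(i'>i),\qquad \max_{i'\le i}\ell_{i'}(x_i)\ge\gamma:=\frac{9^{-b}}{2k}. \tag{6.1}$$

The second inequality gives (ii).

Put $\eta=\gamma/(8kb)$, $\theta=\gamma/8$ and $\phi_i=\max_{i'\le i}(\ell_{i'}-i'\eta)$. For a convex 1-Lipschitz function $\phi$ on $Q$, define

$$P_\phi(w)=\operatorname*{argmin}_{y\in Q}\Bigl\{\phi(y)+\frac\theta4|y|_2^2+\frac8\eta|y-\operatorname{proj}_Qw|_2^2\Bigr\}.$$

This is a projection followed by the proximal map, with step $\eta/16$, of a $\theta/2$-strongly convex function. Its Lipschitz constant is at most $1-\mu:=(1+\eta\theta/32)^{-1}$.

The second term in braces is $\theta$-Lipschitz on $Q$. Comparison with $y=\operatorname{proj}_Qw$ therefore shows that $P_\phi(w)$ is within $\eta/4$ of $\operatorname{proj}_Qw$. The $i$th answer is $P_{\phi_i}(x_i)$.

*Consistency.* Let $c$ be live after $i_0$ requests, and put

$$\phi(y)=\max\{\phi_{i_0}(y),\ \theta|y-z_c|_2\},\qquad\phi_0=-\infty.$$

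Then $\phi(z_c)=0$ and $z_c$ minimizes $\phi+\frac\theta4|\cdot|_2^2$. So $P_\phi(z_c)=z_c$.

Let $i\le i_0$, and let $y\in Q$ be within $\eta/2$ of $x_i$. By (6.1), every term of index greater than $i$ is at most $\ell_i(y)-i\eta$. Moreover,

$$\phi_i(y)\ge\gamma-kb\eta-\eta/2>3\theta\ge\theta|y-z_c|_2.$$

Thus $\phi\ge\phi_i$ everywhere, with equality at $P_{\phi_i}(x_i)$. Hence $P_\phi(x_i)=P_{\phi_i}(x_i)$, which proves (i). ∎

## 7. A TREE OF SEARCH PROBLEMS

Put $K=8m$. The nodes of our tree are the finite words $u$ over $\{1,\dots,m\}$. The root $o$ is at the top, and $u^-$ is the parent of $u$. Join $u$ to each child $uc$ by an edge of length

$$\sigma_u=K^{-\lfloor|u|/k\rfloor}.$$

Let $T$ be the completion of this metric tree, with distance $d_T$. Completion adds one *end* for each infinite word. The *star* of $u$ is the union of the edges at $u$.

Let $h(t)$ be the distance from $t$ to any end below it. Then

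$$\sigma_u\le h(u)\le2k\sigma_u,\qquad h(u)\le2kK\,h(uc). \tag{7.1}$$

Let $\Pi(t,t',a)$ be the point reached by moving distance $a\ge0$ from $t$ toward $t'$, stopping on arrival. In a tree this map is 1-Lipschitz in each argument.

Regard $\mathbb R^{2k}$ as a product of $k$ planes numbered modulo $k$. Let $E_{uc}$ be the vector $\frac12(1,c/m)$ in plane $|u|$. Let $\lambda_v(t)$ be the length of that part of the edge into $v$ which lies on the path $[o,t]$. Define

$$\iota(t)=\sum_{v\ne o}\lambda_v(t)E_v\in[0,1]^{2k}.$$

**Lemma 7.1.** The map $\iota$ is 1-Lipschitz, and there is a moderate map $\rho:\mathbb R^{2k}\to T$ with $\rho\circ\iota=\mathrm{id}$. If $t,t'$ are ends below the children $c$ and $c+m/2$ of $u$, then $|\iota(t)-\iota(t')|\ge\sigma_u/8$.

**Proof.** The first assertion is clear. If $t$ lies above $t'$, summing the first coordinates of all planes gives $|\iota(t)-\iota(t')|\ge d_T(t,t')/(2k)$.

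Otherwise, suppose the paths branch at $u$ and run lengths $a\ge a'>0$ along edges with labels $c\ne c'$. These edges contribute

$$\tfrac12\bigl(a-a',\ (ac-a'c')/m\bigr)$$

to the difference. This vector has norm at least $a/(4m)$, because $a(c-c')=(ac-a'c')-(a-a')c'$.

Deeper edges in the same plane occur only if $a=\sigma_u$. They contribute at most $\sigma_u/(2(K-1))\le\sigma_u/(8m)$. Hence $|\iota(t)-\iota(t')|\ge a/(8m)$, while $d_T(t,t')\le4ka$ by (7.1). For the two ends in the statement, the same computation gives at least $\sigma_u/4-\sigma_u/(8m)\ge\sigma_u/8$.

Thus $\iota^{-1}$ is moderate on $\iota(T)$. A complete metric tree is hyperconvex (Kirk [98]). A Lipschitz map from a subset of a metric space into a hyperconvex space extends to the whole space with the same constant (Aronszajn and Panitchpakdi [56]). Let $\rho$ be such an extension. ∎

**Definition 7.1.** A *pure datum* $(e,(P_u))$ is specified by an end $\omega$ and maps $P_u\in\mathcal P$ as follows:

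- $e(t)$ is the distance from $t$ to the path $[o,\omega]$;
- $P_u(z_c)=z_c$ whenever $uc$ lies on that path;
- $P_u\equiv0$ whenever $u$ does not lie on it.

A *datum* is a finite convex combination of pure data. ∎

Fix a datum, and let $p_v$ be the total weight of its paths through $v$. The function $e$ is nonnegative, 1-Lipschitz and nondecreasing downward, and

$$e(uc)=e(u)+(1-p_{uc})\sigma_u. \tag{7.2}$$

Each $P_u$ lies in $\mathcal P$, and $|P_u(z_c)-z_c|_2\le\sqrt{2k}\,(1-p_{uc})$. Its fixed point $w_u$ therefore satisfies

$$|w_u-z_c|_2\le\sqrt{2k}\,(1-p_{uc})/\mu.$$

Choose moderate functions $\chi_c:\mathbb R^{2k}\to[0,1]$ with disjoint supports, with $\chi_c=1$ within Euclidean distance $3^{-b}/4$ of $z_c$. Put $\delta=\mu3^{-b}/(16k^2)$. Then

$$1-p_{uc}<2k\delta\quad\Longrightarrow\quad\chi_c(w_u)=1. \tag{7.3}$$

Write $[x]_0^\sigma$ for the truncation of $x$ to $[0,\sigma]$, and put

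$$a(t)=\tfrac12\bigl(e(t)-\delta h(t)\bigr)_+,\qquad r(t)=\frac{h(t)}{6kK}.$$

**Lemma 7.2.** There is a unique point $\tau\in T$ such that

$$\lambda_{uc}(\tau)=\bigl[h(u)-e(uc)/\delta\bigr]_0^{\sigma_u}\quad\text{for all }u,c. \tag{7.4}$$

For a pure datum, $\tau=\omega$. In general:

(i) If $\lambda_{uc}(\tau)>0$, then $\chi_c(w_u)=1$.

(ii) The path from any $t$ to $\tau$ begins with an ascent of length at least $a(t)$.

(iii) $d_T(t,\tau)\lesssim\max\{a(t),r(t)\}$.

**Proof.** Suppose the right side of (7.4) is positive. Then $e(uc)<\delta h(u)\le2k\delta\sigma_u$. By (7.2) and (7.3), $\chi_c(w_u)=1$, which can hold for only one $c$. Also $e(u)<\delta h(u)$, so if $u\ne o$, then (7.4) assigns full length to the edge into $u$.

The prescribed lengths thus describe a single path from the root. This defines $\tau$ and proves (i). For a pure datum, $e=0$ on $[o,\omega]$, so $\tau=\omega$.

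If the path to $\tau$ stops on the edge into $v$, then $h(\tau)\ge e(v)/\delta\ge e(\tau)/\delta$. The inequality $e(\tau)\le\delta h(\tau)$ also holds if $\tau=o$, and by continuity if $\tau$ is an end.

Let $t^*$ be the lowest common point of $[o,t]$ and $[o,\tau]$. The function $e-\delta h$ is nondecreasing downward, so it is nonpositive at $t^*$. Since it is 2-Lipschitz, $d_T(t,t^*)\ge a(t)$. This proves (ii).

For (iii), note that $d_T(t,\tau)\le2h(t^*)$, which suffices if $t^*=t$. Otherwise the path from $t^*$ to $t$ starts along an edge, into a node $v$, that is not wholly contained in $[o,\tau]$. By (7.4), $e(v)>\delta h(v)$.

If $t$ is on this edge, then $h(v)\le h(t)$. If $t$ is below $v$, then

$$h(v)<e(t)/\delta\le h(t)+2a(t)/\delta.$$

Finally, $h(t^*)\le2kKh(v)$ by (7.1). ∎

Define $\Gamma(t)=\Pi(t,\tau,\max\{a(t),r(t)\})$. By Lemma 7.2,

$$\Gamma(\tau)=\tau,\qquad d_T(t,\tau)\lesssim d_T(t,\Gamma(t)). \tag{7.5}$$

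The map $\Gamma$ has a unique, well-conditioned fixed point, but it is not affine in the datum. We next add unknowns to obtain a system that is.

## 8. THE HARDEST CONVEX CLASSES

Let $\beta_u:T\to[0,1]$ equal $1$ at $u$, vanish at all other nodes and at the ends, and be linear on edges. Put

$$\Psi_u=\min\{1,3\beta_u\},\qquad\psi_u=[3\beta_u-1]_0^1.$$

At any point, at most one $\beta_u$ of each parity of $|u|$ is nonzero. Except at the ends, $\sum_u\psi_u=1$. Wherever $\psi_u>0$, we have $\Psi_u=1$. On the star of $u$ we have $r\le\sigma_u/3$.

The unknown is $x=(y,W)\in\mathbb R^{6k+5}$. Here $y\in\mathbb R^{2k}$ encodes the point $t=\rho(y)$. The block $W$ consists of a scalar $q$ and, for $i=0,1$, a vector $\xi_i\in\mathbb R^{2k}$ and scalars $q_i,q_i'$.

We define a map $G=(G_y,G_W)$. With sums over nodes $u$ satisfying $|u|\equiv i\pmod2$, the components of $G_W$ are

$$
\begin{aligned}
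q&\mapsto e(t)/(2k),\\
\xi_i&\mapsto\textstyle\sum_u\Psi_u(t)\,\sigma_uP_u(\xi_i/\sigma_u),\\
q_i&\mapsto\textstyle\sum_u\Psi_u(t)\,(e(u)-e(t)),\\
q_i'&\mapsto\textstyle\sum_u\Psi_u(t)\,\sigma_u\sum_c\chi_c(\xi_i/\sigma_u)\,p_{uc}.
\end{aligned} \tag{8.1}
$$

For a node $u$ of parity $i$, put $\hat e_u=2kq+q_i$ and

$$
\begin{aligned}
H_u={}&\iota(u^-)+\bigl[h(u^-)-\hat e_u/\delta\bigr]_0^{\sigma_{u^-}}E_u\\
&+\bigl[h(u)-(\hat e_u+\sigma_u-q_i')/\delta\bigr]_0^{\sigma_u}\sum_c\chi_c(\xi_i/\sigma_u)E_{uc}.
\end{aligned}
$$

The first two terms are omitted if $u=o$. Finally, summing over all nodes, put

$$H=\iota(t)+\sum_u\psi_u(t)\Bigl(\iota\,\Pi\bigl(t,\rho(H_u),r(t)\bigr)-\iota(t)\Bigr),$$

$$G_y=\iota\,\Pi\Bigl(\rho(H),\ o,\ \bigl(kq-\tfrac12\delta h(t)-r(t)\bigr)_+\Bigr). \tag{8.2}$$

All components of $G$ lie in $[-1,1]$. The map $G_W$ is affine in the datum, by (7.2), and $G_y$ does not depend on the datum. Hence the maps $f(x)=x-G(x)$ on the cube form a convex class $F_{k,b}$.

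**Lemma 8.1.** The maps $G$ are moderate. The class $F_{k,b}$ has condition at most $m^{C_0}$ for an absolute constant $C_0$. The $y$-component of the zero of $f$ is $\iota(\tau)$.

**Proof.** *Lipschitz bound.* Only the possible factors $1/\sigma_u$ need attention. Each function of $\xi_i/\sigma_u$ is multiplied by a factor of size at most $\sigma_u$. The functions $\Psi_u,\psi_u$ are $3/\sigma_u$-Lipschitz and supported on the star of $u$. They multiply moderate maps of size at most $K\sigma_u$ on that star. So every summand is moderate, uniformly in $u$. At most two nodes contribute at any point, and hence $G$ is moderate.

*Eliminating $W$.* For fixed $y$, the system $W=G_W(y,W)$ has a unique solution $W(t)$. Indeed, the equations for $\xi_i$ are $(1-\mu)$-contractions, and the other unknowns are then given explicitly. The same reasoning shows that

$$|W-W(t)|\lesssim|W-G_W(y,W)|. \tag{8.3}$$

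We claim that

$$G_y(y,W(t))=\iota\,\Gamma(t). \tag{8.4}$$

Let $W=W(t)$ and $\psi_u(t)>0$. Then

$$\xi_i=\sigma_uw_u,\qquad\hat e_u=e(u),\qquad q_i'=\sigma_u\sum_c\chi_c(w_u)p_{uc}.$$

Suppose $\lambda_{uc}(\tau)>0$ for some $c$. By Lemma 7.2(i), (7.2) and (7.4), the last term of $H_u$ equals $\lambda_{uc}(\tau)E_{uc}$. If there is no such $c$, then

$$\hat e_u+\sigma_u-q_i'\ge\min_ce(uc)\ge\delta h(u),$$

and the last term vanishes. For $u\ne o$, the middle term is $\lambda_u(\tau)E_u$. In all cases $H_u=\iota(\tau_u)$, where $\tau_u$ is the point of the star of $u$ nearest to $\tau$.

The path from $t$ to $\tau$ passes through $\tau_u$. If $\tau_u\ne\tau$, then $\tau_u$ is a neighbor of $u$, and its distance from $t$ is at least $\sigma_u/3\ge r(t)$. Thus $\Pi(t,\tau_u,r(t))=\Pi(t,\tau,r(t))$, and

$$H=\iota\,\Pi(t,\tau,r(t)).$$

This also holds at an end, where $r(t)=0$. Formula (8.2) now moves upward by a further $(a(t)-r(t))_+$. By Lemma 7.2(ii) the result is $\Gamma(t)$, which proves (8.4).

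*Error bound.* By (7.5) and (8.4), $x^*=(\iota(\tau),W(\tau))$ is a zero of $f$. For any $x=(y,W)$, put $\nu=|f(x)|$. From (8.3) and (8.4),

$$|y-\iota\,\Gamma(t)|\lesssim\nu.$$

Applying $\rho$ gives $d_T(t,\Gamma(t))\lesssim\nu$, so $d_T(t,\tau)\lesssim\nu$ by (7.5). Since $\Gamma(t)$ lies between $t$ and $\tau$, we get $|y-\iota(\tau)|\lesssim\nu$.

It follows that $|W-G_W(\iota(\tau),W)|\lesssim\nu$, and (8.3) gives $|W-W(\tau)|\lesssim\nu$. Therefore $|x-x^*|\lesssim|f(x)|$. The reverse estimate follows from the Lipschitz bound. All constants are independent of the datum. ∎

**Lemma 8.2.** Let $J\ge1$ be an integer. Every deterministic algorithm using fewer than $Jk^2b/7$ function values has error at least $K^{1-J}/16$ on $F_{k,b}$.

**Proof.** Call a value of $e$, or of some $P_u$, an *elementary value*. By (8.1) and (7.2), one value of $f$ is determined by at most seven elementary values. These are $e(t)$ and, for each of at most two nodes $u$, the value $e(u)$, one value of $P_u$, and $e(uc)$ for at most one $c$.

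We answer elementary requests consistently with a pure datum. We keep a current node $u$, initially $o$, and run a fresh copy of the adversary of Lemma 6.1 there. The maps at the ancestors of $u$ have already been fixed. Each request uses one move of the current adversary.

1. A request for $P_u(w)$ is passed to the adversary.
2. Suppose the request concerns a point $t'$ or a node strictly below $u$, in the direction of $uc$. We ask the adversary for $P(z_c)$, after which $c$ is not live. We answer $e(t')=d_T(t',u)$, or $0$ for a value of a map.
3. Any other request has the same answer for all pure data whose path passes through $u$ and which have the fixed ancestor maps. We give that answer and make an arbitrary request to the adversary.

After $kb$ moves we choose a live $c$, fix $P_u$ by Lemma 6.1(i), and pass to $uc$. No request has concerned that direction, so all answers remain valid for every continuation below $uc$.

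By adding requests if necessary, we may assume there are exactly $Jk^2b-1$. The current node then has depth $Jk-1$, so $\sigma_u=K^{1-J}$, and its adversary has made $kb-1$ moves.

By Lemma 6.1(iii), two consistent pure data pass through children $c$ and $c+m/2$. By Lemmas 7.1, 7.2 and 8.1, their zeros differ by at least $K^{1-J}/8$. The algorithm returns the same point for both. ∎

**Theorem 8.1.** There are absolute constants $c_0,C>0$ with the following property. Let $N\ge11$ and $\kappa\ge N^C$. There is a convex class of systems $x-G(x)=0$, with $G$ a Lipschitz self-map of $[-1,1]^N$, whose condition in the maximum norm is at most $\kappa$. For every $0<\varepsilon\le1/20$, any deterministic algorithm with error at most $\varepsilon$ on this class uses at least

$$c_0N^2\ln(\kappa/\varepsilon)$$

function values in the worst case.

**Proof.** Take

$$C=4C_0,\qquad k=\Bigl\lfloor\frac{N-5}6\Bigr\rfloor,\qquad b=\Bigl\lfloor\frac{\log_2\kappa}{2C_0}\Bigr\rfloor.$$

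Then $2^b\ge N\ge k$, so $m\le4^b$ and $m^{C_0}\le\kappa$. Use $F_{k,b}$, letting $G$ send any spare coordinates to zero. This preserves the estimates of Lemma 8.1.

Let $J\ge1$ be the largest integer with $K^{1-J}\ge20\varepsilon$. By Lemma 8.2, at least $Jk^2b/7$ values are needed. Since $J\ln K>\ln(1/(20\varepsilon))$ and $\ln K\le4b$,

$$Jb\ge\max\Bigl\{b,\ \tfrac14\ln\frac1{20\varepsilon}\Bigr\}.$$

This is at least an absolute constant times $\ln(\kappa/\varepsilon)$, and $k\ge N/16$. ∎

In this range of parameters, Theorems 4.1 and 8.1 show that the worst-case information complexity over convex classes of condition at most $\kappa$ is

$$\Theta\bigl(N^2\log(\kappa/\varepsilon)\bigr).$$

So the linear dependence on $N$ known for Euclidean contractions does not follow from convexity and conditioning alone.

# CHAPTER III. COMMENTS

## 9. OPEN PROBLEMS

1. Lemma 3.1 locates evaluation points by Brouwer's theorem, and we have no bound on the combinatory complexity. For which convex classes can the points be found efficiently?
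2. The maps in Theorem 8.1 are not claimed to be contractions. Is there a sequence of norms for which Corollary 4.1 is sharp?
3. Does Theorem 8.1 hold for randomized algorithms? What is the worst-case complexity when $\kappa$ is bounded independently of $N$?
4. Our algorithm retains a long list of pairs of cells. How much memory is needed to keep the number of evaluations polynomial?
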